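# Successive Convex Approximations to Cardinality-Constrained Quadratic Programs: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the basic successive convex approximation method of Zheng, Sun, Li and Sun for quadratic programs with a cardinality constraint on a bounded polyhedron. The method replaces the cardinality function by a piecewise linear DC function (difference of convex functions) and repeatedly linearizes its concave part. Their convergence theorem says that, with a feasible start, exact subproblem solutions and zero stopping tolerance, terminal points and cluster points are KKT points of the DC problem. We give a short proof based on a single inequality, which shows that such a point locally minimizes the objective over a polyhedron whose Lagrange multipliers give the required KKT conditions. The proof uses no auxiliary variables, no comparison of subproblems by cases and no Slater condition. It holds for any differentiable objective and any choice of subgradients.

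*Key words:* Cardinality constraint; DC approximation; successive convex approximation; KKT point; polyhedral convex function

---

## 1. Introduction

Sparsity requirements in portfolio selection, regression and signal recovery lead to problems of the form

$$
(P)\qquad \min\{q(x)\mid \|x\|_0\le K,\ x\in X\}.
$$

Here $\|x\|_0$ counts the nonzero entries of $x$, $K$ is an integer with $0<K<n$, and $X=\{x\in\mathbb R^n\mid Ax\le b\}$ is bounded. For $q(x)=x^TQx+c^Tx$ with $Q$ positive semidefinite, Zheng et al. (2012) fixed $t>0$ and studied the relaxation

$$
(P_t)\qquad \min\{q(x)\mid \phi(x)\le K,\ x\in X\},\qquad \phi(x)=\sum_{i=1}^n\min\{1,|x_i|/t\}.
$$

Their successive convex approximation (SCA) method replaces $\phi$ at each step by a convex majorant that is exact at the current point. Their main result, Theorem 2, states that terminal points and cluster points of the basic method are KKT points of $(P_t)$. A journal version for convex objectives appeared as Zheng et al. (2014). We have consulted only its abstract, so all numbering and comparisons below refer to the 2012 paper.

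Earlier convergence arguments are of two kinds. The first kind treats general inner approximation methods, which go back to Marks and Wright (1978). Hong et al. (2011) considered a smooth DC constraint, and Lu (2012) allowed nonsmooth ones. Lu's proof approximates each feasible point of a limiting subproblem by feasible points of nearby subproblems, and then uses descent of the objective. It relies on Robinson's error bound and assumes Slater's condition for the limiting subproblem. For $(P_t)$, that condition fails at every point with exactly $K$ nonzero entries, all of modulus greater than $t$ (see Example 1). Lu's theorem therefore does not contain the theorem of Zheng et al.

The second kind exploits polyhedrality, as in the finite convergence theory of Pham Dinh and Le Thi (1997) for polyhedral DC objectives. The proof of Zheng et al. (2012) belongs here, and it is the simplest earlier proof of the full theorem known to us. It has two stages. A case analysis, based on a specific subgradient rule, shows that the subproblems along a convergent subsequence eventually coincide with subproblems at the limit. A separate lemma then lifts such a subproblem to $2n$ variables, writes its KKT system with four groups of multipliers, and eliminates two of the groups by a second case analysis.

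In this paper we replace both stages by one inequality, (7) below. Given a candidate point $\bar x$, we linearize the constraint $\phi(x)\le K$ using *all* generalized gradients at $\bar x$. Near $\bar x$, the resulting polyhedron lies inside the feasible set of *every* subproblem formed near $\bar x$. One nearby iterate then suffices to show that $\bar x$ is a local minimizer over this polyhedron, and the multiplier rule for linear constraints gives the KKT conditions directly.

The ingredients are known. The local inclusion of subdifferentials in Lemma 1(i) is a standard property of polyhedral convex functions (see Durier (1988)). Huong et al. (2024, Theorem 3.3) combine it with two subgradient inequalities, much as we do, to characterize local minimizers of a DC objective. Testing a limit point against feasible points of nearby subproblems is the strategy of Lu (2012). What we add is the choice of the test polyhedron, which removes the need to approximate or identify a limiting subproblem.

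Section 2 computes the generalized gradient of $\phi$. Section 3 proves the convergence theorem, derives a finite convergence property, and explains why the theorem does not extend to the refined method of Zheng et al. (2012). Section 4 concludes.

## 2. Generalized Gradient of the Piecewise Linear DC Approximation

From now on, $q:\mathbb R^n\to\mathbb R$ is any differentiable function, $X$ is a bounded polyhedron, and $t>0$ is fixed. The feasible set $F_t$ of $(P_t)$ is compact. Put $h(z)=\max\{|z|-t,0\}$. Then

$$
\phi=\frac1t(p-g),\qquad p(x)=\|x\|_1,\qquad g(x)=\sum_{i=1}^n h(x_i),
$$

and $p$ and $g$ are convex.

We write $\partial f(x)$ for Clarke's generalized gradient of a locally Lipschitz function $f$. It is the convex hull of all limits of $\nabla f(x^j)$, where $x^j\to x$ through points of differentiability. For convex $f$ it equals the usual subdifferential (Clarke (1983), Theorem 2.5.1 and Proposition 2.2.7).

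As in Zheng et al. (2012), a point $\bar x\in F_t$ is a *KKT point* of $(P_t)$ if there are a vector $\lambda\ge0$ and a scalar $\mu\ge0$ such that

$$
0\in\nabla q(\bar x)+A^T\lambda+\mu\,\partial\phi(\bar x),\qquad
\lambda^T(A\bar x-b)=0,\qquad
\mu(\phi(\bar x)-K)=0. \tag{1}
$$

**Lemma 1** *Let $\bar x\in\mathbb R^n$.*

(i) *There is a neighborhood $N(\bar x)$ of $\bar x$ such that $\partial p(x)\subseteq\partial p(\bar x)$ and $\partial g(x)\subseteq\partial g(\bar x)$ for all $x\in N(\bar x)$.*

(ii) *The set $\partial\phi(\bar x)$ is a product of compact intervals, and $\partial\phi(\bar x)=\frac1t[\partial p(\bar x)-\partial g(\bar x)]$.*

**Proof.** Each of $p$, $g$ and $\phi$ has the form $f(x)=\sum_i\theta(x_i)$, where $\theta$ is continuous and piecewise linear with finitely many breakpoints. The limits of gradients at $x$ are obtained by choosing, independently for each $i$, the left or right slope of $\theta$ at $x_i$. Hence $\partial f(x)=\prod_i\partial\theta(x_i)$, where $\partial\theta(x_i)$ is the closed interval between these two slopes.

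If $x_i\ne\bar x_i$ is close enough to $\bar x_i$, then $\partial\theta(x_i)$ consists of one of the slopes at $\bar x_i$. This proves (i).

The function $|\cdot|$ has its only breakpoint at $0$, while those of $h$ are $\pm t$. Near any real number, one of the two functions is therefore affine, so $\partial(|\cdot|-h)=\partial|\cdot|-\partial h$. This proves (ii). □

The only other tool we need is the classical multiplier rule for linear constraints:

> If $\bar x$ is a local minimizer of a differentiable function $q$ over $\{x\mid Bx\le\beta\}$, then there is $\pi\ge0$ with $\nabla q(\bar x)+B^T\pi=0$ and $\pi_j(B\bar x-\beta)_j=0$ for every $j$.

No constraint qualification is required. Indeed, if $B_I$ consists of the active rows, then every $d$ with $B_Id\le0$ is a feasible direction, so $\nabla q(\bar x)^Td\ge0$. Farkas' lemma then gives $\pi$.

## 3. Convergence of Successive Convex Approximation Methods

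### 3.1 Basic SCA Method

For $y\in F_t$ and $\xi\in\partial g(y)$, define

$$
u(x,y,\xi)=\frac1t\left[p(x)-g(y)-\xi^T(x-y)\right] \tag{2}
$$

and consider the subproblem

$$
(P_t(y,\xi))\qquad \min\{q(x)\mid u(x,y,\xi)\le K,\ x\in X\}.
$$

Its feasible set $F_t(y,\xi)$ is compact and convex. Convexity of $g$ gives $\phi(x)\le u(x,y,\xi)$, with equality at $x=y$. Consequently,

$$
y\in F_t(y,\xi)\subseteq F_t. \tag{3}
$$

In particular, the optimal value $v(y,\xi)$ of the subproblem is attained.

The next lemma contains the main step. Note that $y$ need not equal $\bar x$.

**Lemma 2** *Let $\bar x\in F_t$. If $q(\bar x)\le v(y,\xi)$ for some $y\in F_t\cap N(\bar x)$ and some $\xi\in\partial g(y)$, then $\bar x$ is a KKT point of $(P_t)$.*

**Proof.** Let $w^1,\dots,w^r$ be the vertices of the box $\partial\phi(\bar x)$. The polyhedron

$$
M=\{x\mid Ax\le b,\ \ \phi(\bar x)+(w^j)^T(x-\bar x)\le K,\ j=1,\dots,r\} \tag{4}
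$$

contains $\bar x$. Take any $x\in M\cap N(\bar x)$ and any $s\in\partial p(x)$. By Lemma 1, we have $s\in\partial p(\bar x)$ and $\xi\in\partial g(\bar x)$, so $w=(s-\xi)/t$ belongs to $\partial\phi(\bar x)$. The subgradient inequalities for $p$ at $x$ and for $g$ at $\bar x$ read

$$
p(x)\le p(\bar x)+s^T(x-\bar x), \tag{5}
$$

$$
g(y)\ge g(\bar x)+\xi^T(y-\bar x). \tag{6}
$$

Substituting them into (2) yields

$$
u(x,y,\xi)\le\phi(\bar x)+w^T(x-\bar x)\le K, \tag{7}
$$

where the last step holds because $x\in M$ and $w$ is a convex combination of the $w^j$. Thus $x\in F_t(y,\xi)$, and $q(x)\ge v(y,\xi)\ge q(\bar x)$.

So $\bar x$ is a local minimizer of $q$ over $M$. The multiplier rule gives $\lambda\ge0$ and $\mu_1,\dots,\mu_r\ge0$ with

$$
\nabla q(\bar x)+A^T\lambda+\sum_j\mu_jw^j=0,\qquad
\lambda^T(A\bar x-b)=0,\qquad
\mu_j(\phi(\bar x)-K)=0\ \text{ for all } j.
$$

Put $\mu=\sum_j\mu_j$. Since $\partial\phi(\bar x)$ is nonempty and convex, $\sum_j\mu_jw^j\in\mu\,\partial\phi(\bar x)$. This is (1). □

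We now state the method, with zero stopping tolerance as in the original theorem.

**Algorithm 1 (Basic SCA method of Zheng et al. (2012), with arbitrary subgradients)**

*Step 0.* Start from any $x^0\in F_t$, with $k=0$.

*Step 1.* Pick any $\xi^k\in\partial g(x^k)$ and any global minimizer $x^{k+1}$ of $(P_t(x^k,\xi^k))$.

*Step 2.* Terminate if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to Step 1.

Zheng et al. take $\xi_i^k$ to be the midpoint of $\partial h(x_i^k)$. They also write the subproblem as a quadratic program, replacing $p(x)$ by $\sum_i z_i$ with $-z_i\le x_i\le z_i$ (the roles of $x_i$ and $z_i$ are interchanged by a misprint in their display). The feasible set of that program projects onto $F_t(y,\xi)$, and its objective does not involve $z$. Every sequence $\{x^k\}$ produced by their method is therefore a run of Algorithm 1, and the following statement contains their Theorem 2.

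**Theorem 1** *Let $q$ be differentiable, let $X$ be a bounded polyhedron, and let $\{x^k\}$ be a run of Algorithm 1.*

(i) *If the run terminates with $x^{k+1}=x^k$, this point is a KKT point of $(P_t)$.*

(ii) *If the run is infinite, all its cluster points are KKT points of $(P_t)$.*

**Proof.** By (3) and induction, all iterates lie in $F_t$, and

$$
v(x^k,\xi^k)=q(x^{k+1})\le q(x^k). \tag{8}
$$

(i) Here $q(x^k)=v(x^k,\xi^k)$, so Lemma 2 applies with $\bar x=y=x^k$.

(ii) Let $\bar x$ be a cluster point. It lies in the closed set $F_t$. By (8) and continuity of $q$, we have $q(\bar x)\le q(x^{k+1})=v(x^k,\xi^k)$ for every $k$. Choose one $k$ with $x^k\in N(\bar x)$ and apply Lemma 2 with $y=x^k$. □

**Example 1** Suppose that $\bar x\in X$ has exactly $K$ nonzero entries, all of modulus greater than $t$. The only subgradient of $g$ at $\bar x$ is $\xi=\operatorname{sign}(\bar x)$, and

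$$
u(x,\bar x,\xi)=K+\frac1t\left(\|x\|_1-\xi^Tx\right)\ge K\qquad\text{for all }x.
$$

The subproblem at $\bar x$ thus has no Slater point. This does not affect Lemma 2. The $i$th factor of $\partial\phi(\bar x)$ is $\{0\}$ if $\bar x_i\neq0$ and $[-1/t,1/t]$ otherwise, so (4) becomes

$$
M=\{x\in X\mid x_i=0\text{ whenever }\bar x_i=0\}.
$$

### 3.2 Finite Convergence and the Refined SCA Method

This subsection is not needed for Theorem 1. We first note that (7) also gives an analogue of the finite convergence property of Pham Dinh and Le Thi (1997). It holds even though arbitrary subgradients allow infinitely many different subproblems.

**Corollary 1** *Under the assumptions of Theorem 1, all but finitely many iterates of an infinite run are KKT points of $(P_t)$ with the same objective value. If $q$ is also strictly convex, every run terminates.*

**Proof.** An infinite run has a cluster point $\bar x$ in the compact set $F_t$. Choose $k$ with $x^k\in N(\bar x)$. Taking $x=\bar x$ and $y=x^k$ in (7) shows that $\bar x\in F_t(x^k,\xi^k)$. For every $j>k$ we then have

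$$
q(\bar x)\le q(x^j)\le q(x^{k+1})\le q(\bar x).
$$

Hence $q(x^j)=q(x^{j+1})=v(x^j,\xi^j)$, and Lemma 2, applied at $x^j$, shows that $x^j$ is a KKT point. Moreover, $x^j$ and $x^{j+1}$ both minimize $q$ over the convex set $F_t(x^j,\xi^j)$. If $q$ is strictly convex they coincide, so the run cannot be infinite. □

Zheng et al. (2012) also proposed a refined method, their Algorithm 2. It keeps the midpoint rule and adds to each subproblem the inequalities

$$
|x_i|-h(y_i)-\xi_i(x_i-y_i)\le t,\qquad i=1,\dots,n. \tag{9}
$$

They remark without proof that this method also converges to a KKT point of $(P_t)$. The remark is not part of their Theorem 2, and it fails for the method as stated there.

**Example 2** Let $n=3$, $K=2$, $t=\frac12$, $X=[-1,1]^3$ and $q(x)=x^Tx-2x_1$. Start the refined method at $x^0=0$. The first subproblem has constraints $\|x\|_1\le1$ and $|x_i|\le\frac12$, so $x^1=(\frac12,0,0)^T$.

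The midpoint rule now gives $\xi^1=(\frac12,0,0)^T$, and (9) with $i=1$ forces $x_1\le\frac12$. The point $x^1$ is feasible for this subproblem and is the unique minimizer of $q$ on that half-space. The method therefore stops at $x^1$. However, $x^1$ is interior to $X$ and $\phi(x^1)=1<K$, while $\nabla q(x^1)=(-1,0,0)^T\neq0$. So (1) fails at $x^1$.

## 4. Concluding Remarks

We have derived the convergence theorem for the basic SCA method from a description of one-dimensional slopes, two subgradient inequalities and the multiplier rule for linear constraints. Terminal points and cluster points are handled by the same lemma. Because the polyhedron (4) is built from $\partial\phi(\bar x)$ itself, its multipliers only have to be summed to give (1).

The argument also shows which assumptions matter. The quadratic form and convexity of $q$ make the subproblems tractable, but neither they nor the midpoint rule enter the proof of Theorem 1. Boundedness of $X$ is used there only to ensure that the subproblems have solutions. The polyhedral structure of $p$, $g$ and $X$ is what makes a Slater condition unnecessary.
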